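# How Much Randomized Operational Decisions Can Gain in Adversarial Classification Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Vorobeychik propose randomizing the decision to inspect an input, against attackers whose payoff decays by a factor $e^{-\delta}$ per modified binary feature. We bound from both sides how much any randomized policy can gain over the best deterministic policy in their model, in the worst case over instances of any dimension. Without an inspection budget, the largest ratio of losses is exactly $1/(1-\max_{j\ge1}j(1-e^{-\delta})e^{-\delta j})$, which is less than $e/(e-1)$.

With a budget, the ratio depends on how dispersed the traffic is. Let $\delta\le1$, and let the randomized loss be at most a fraction $A=e^{-\ell}\le e^{-3}$ of the loss from inspecting nothing. Suppose the budget lies in $[A,1/2]$, and two random inputs differ in at least $r$ features except with probability $A^6$. Then the worst-case deterministic loss is
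$$A\cdot\exp\Big(\Theta\Big(\ln\ell+\min\Big\{\ell,\ \frac{\ell^{3/2}}{\delta\sqrt r}\Big\}\Big)\Big).$$
We also find its exact limit as the traffic becomes perfectly dispersed.

## 1 Introduction

A spam filter or intrusion detector faces adversaries who modify their inputs to evade it [2], and it can usually inspect only part of its traffic. Li and Vorobeychik [1] treat both issues in one linear program, whose solution assigns an inspection probability to every input. They show that essentially deterministic rules are optimal against attackers who do not adapt. Against adaptive attackers, they approximate the randomized optimum in a parity basis and demonstrate its benefits experimentally. Better bases and solvers might bring further gains. We ask how far randomized policies, however computed, can get ahead of deterministic ones.

Later work approaches this question in two ways. The first asks whether randomization helps. With two classes, free perturbations within a fixed set, and no budget, it does not: thresholding the probabilities loses nothing [3]. With $K$ classes, the largest accuracy gain in that setting is $1/2-1/K$ [4]. When perturbations carry costs, randomization can help even with two classes [5, 6, 7]. The second line of work removes randomness while preserving rates such as the fraction inspected. It uses pairwise independent hashing [8] or locality-sensitive hashing [9].

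Neither line settles the question for the model of [1]. The results with costly perturbations establish a strict gain, but not its worst-case size in this model. The hashing guarantees concern aggregate rates and fixed or typical pairs of inputs, whereas an attacker searches a whole neighborhood after the hash has been drawn. We know of no earlier matching bounds for this model, with or without a budget.

We make three contributions.

1. Without a budget, we find the exact worst-case ratio of losses for every $\delta$ (Theorem 2.1). It is about $1.30$ at $\delta=1$ and $1.50$ at $\delta=0.2$, the values used in the classification experiments of [1].
2. With a budget, dispersed traffic and $\delta\le1$, we round any policy to a deterministic one that meets the same budget. The loss guarantee holds against attackers who know the hash (Theorem 3.3).
3. We construct instances on which every deterministic policy incurs a comparable loss (Theorem 3.6). In the parameter range of the abstract, the two bounds determine the logarithm of the worst-case ratio up to a constant factor (Theorem 3.1).

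Throughout, policies are arbitrary functions of the input, and the number of features is unrestricted.

## 2 Model

We use the game of [1]. Inputs lie in $\mathcal X=\{0,1\}^n$, with Hamming distance $\|x-y\|$. Traffic has distribution $\mu$, and an input $x$ is malicious with probability $p(x)$. A *policy* $f:\mathcal X\to[0,1]$ gives the probability that an input passes uninspected, so $f=1-q$ in the notation of [1]. A policy is *deterministic* if it takes values in $\{0,1\}$.

### 2.1 Attacker Model

Fix $\delta>0$ and write $\theta=e^{-\delta}$. An attacker who prefers $x$ values success at $V(x)\ge0$. A static attacker submits $x$ and earns $V(x)f(x)$. An adaptive attacker knows $f$ and earns $V(x)f^*(x)$, where
$$f^*(x)=\max_y\ \theta^{\|x-y\|}f(y).$$
An attacker is adaptive with probability $P_A$.

### 2.2 Defender Model

Passing a benign input $x$ is worth $G(x)\ge0$. Put $a(x)=\mu(x)p(x)V(x)$ and $b(x)=\mu(x)(1-p(x))G(x)$. We assume $a\not\equiv0$ and choose units so that $\sum_xa(x)=1$. The inspection rate, false-positive cost and damage of a policy are
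$$C(f)=\sum_x\mu(x)(1-f(x)),\qquad B(f)=\sum_xb(x)(1-f(x)),$$
$$D(f)=\sum_xa(x)\big[(1-P_A)f(x)+P_Af^*(x)\big].$$
The defender's utility in [1] is $\sum_xb(x)-L(f)$, where $L=B+D$ is the *loss*. Inspecting nothing has loss $1$.

A policy is *feasible* if $C(f)\le c$. As in [1], the budget $c$ is measured on $\mu$, before evasion. Let $\mathrm{OPT}$ be the least loss of a feasible policy, and $\mathrm{DET}$ the least loss of a feasible deterministic policy.

### 2.3 Model Analysis

We first consider the case with no budget. Complete proofs of all statements are in the appendices.

**Theorem 2.1.** *Let $c=1$ and $\gamma=\max_{j\in\{1,2,\dots\}}j(1-\theta)\theta^j$, so that $\gamma<1/e$.*

*(a) For every policy $f$, some threshold policy $g=\mathbf 1[f\ge u]$ has $L(g)\le L(f)/(1-\gamma)$.*

*(b) Some instance has $\mathrm{DET}=1$ and $\mathrm{OPT}=1-\gamma$.*

*(c) If $\theta^{\|x-y\|}$ is replaced by any discount $Q(x,y)\in[0,1]$, then (a) holds with factor $e/(e-1)$.*

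Part (c) covers the polynomial discount in the robustness experiments of [1].

The extremal instance in (b) is governed by the concave, nondecreasing function
$$\Phi(v)=(1-\theta)\sum_{j\ge0}\min\{\theta^j,v\},$$
which also appears under a budget. For $\delta\le1$ and $0<v\le1$, it satisfies
$$\tfrac12v\ln(1/v)\le\Phi(v)\le v\,(1+\ln(1/v)).\tag{1}$$

## 3 The Value of Randomization under a Budget

A budget changes the problem. A randomized policy can pass each input in a tight cluster with small probability. A deterministic policy must pass some of those inputs with certainty, and nearby attackers then move to them. The gain therefore depends on how spread out the traffic is.

Call $\mu$ *$(r,\eta)$-dispersed* if $\Pr[\|x-y\|<r]\le\eta$ for independent $x,y\sim\mu$. Given $\delta,c,r,\eta$ and $A$, let $\Pi$ be the supremum of $\mathrm{DET}/A$ over all instances that have decay rate $\delta$, budget $c$, $(r,\eta)$-dispersed traffic and $\mathrm{OPT}\le A$.

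**Theorem 3.1.** *Let $0<\delta\le1$, let $r\ge1$ be an integer, and let $A=e^{-\ell}$ with $\ell\ge3$. Suppose $A\le c\le1/2$ and $0<\eta\le A^6$, and put*
$$\kappa=\min\Big\{\ell,\ \frac{\ell^{3/2}}{\delta\sqrt r}\Big\}.$$
*Then*
$$\max\Big\{\frac\ell2,\ \frac{e^{\kappa/30}}4\Big\}\le\Pi\le4(1+\ell)e^{15\kappa},$$
*so $\ln\Pi=\Theta(\ln\ell+\kappa)$ with absolute constants. Moreover, for fixed $\delta$, $A$ and $c$, we have $\Pi\to\Phi(A)/A$ as $r\to\infty$ and $\eta\to0$.*

As $A\to0$, there are thus two separate scales. Randomization can gain a factor $A^{-\Omega(1)}$ exactly when $r=O(\ell/\delta^2)$. Its worst-case gain falls to $\ell^{O(1)}$ exactly when $r=\Omega(\ell^3/(\delta\ln\ell)^2)$. No amount of dispersion removes the last factor of order $\ell$.

### 3.1 Removing the Randomness

As in [8, 9], we pass $x$ when a hash value $\tau(x)$ lies below its pass probability. To meet the budget, distant inputs need nearly independent hash values. To resist evasion, no short move may reduce the hash value by much.

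**Lemma 3.2.** *For every integer $r\ge2$ and $0<\beta\le1/2$, there is a random function $\tau:\mathcal X\to(0,1)$ with the following properties.*

*(a) Each $\tau(x)$ is uniform on $(0,1)$.*

*(b) With probability one, $\tau(x)\le e^{2.2\beta\|x-y\|}\tau(y)$ for all $x,y$.*

*(c) If $\|x-y\|\ge r$, then $\operatorname{Cov}(\mathbf 1[\tau(x)>s],\mathbf 1[\tau(y)>t])\le e^{-\beta^2r/6}$ for all $s,t$.*

The construction combines random parity sketches, in the spirit of [10], with de Haan's Poisson representation of max-stable processes [11]. It does not depend on the traffic or the policy. Since (b) holds for the realized function, the hash may be public.

**Theorem 3.3.** *Let $0<\delta\le1$, $0<\varepsilon<1$ and $0<c\le1$. Put*
$$\eta_0=\frac{\varepsilon^3c^2}4,\qquad\rho=\frac{6\sqrt{\ln(1/\eta_0)}}{\delta\sqrt r},$$
*and suppose $\mu$ is $(r,\eta_0)$-dispersed for an integer $r\ge1$. If $f$ is feasible and $v=D(f)+\varepsilon\le1$, then some feasible deterministic $g$ satisfies*
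$$L(g)\le(1+\varepsilon)\big[B(f)+v^{-\rho}\Phi(v)\big].$$

### 3.2 Instances That Require Randomness

Isoperimetry is a familiar source of attacks on deterministic classifiers [12]. Here it must be combined with separation. Attackers must be far from all benign traffic, so that a randomized policy does well. Yet once they have traveled that distance, they must be as free to choose their destination as in a full product space.

In $[m]^k$, let $\operatorname{vol}$ be the uniform probability measure. Let $S^{+d}$ be the set of words that differ in at most $d$ positions from some word of $S$.

**Lemma 3.4.** *For integers $1\le d\le k$ and any $\zeta>0$, there are $m$ and distributions $\nu_X,\nu_Y$ with supports $X,Y\subseteq[m]^k$ such that:*

*(a) every $x\in X$ and $y\in Y$ differ in at least $d$ positions;*

*(b) two independent draws from $(\nu_X+\nu_Y)/2$ differ in all $k$ positions with probability at least $1-\zeta$;*

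*(c) for every $S\subseteq Y$, there is $T\subseteq[m]^k$ with $\operatorname{vol}(T)\ge\nu_Y(S)-\zeta$ and $\nu_X(S^{+d})\ge\operatorname{vol}(T^{+d})-\zeta$.*

We also need an isoperimetric inequality whose constant does not depend on $m$. It is a variant of the inequalities of Talagrand [13] and Bobkov [14], and we prove it by Bobkov's induction.

**Lemma 3.5.** *If $T\subseteq[m]^k$ has $\operatorname{vol}(T)=t>0$, then*
$$\operatorname{vol}(T^{+1})\ge t\Big(1+\frac{\sqrt{1+\ln(1/t)}-1}{\sqrt{2k}}\Big).$$

**Theorem 3.6.** *Under the hypotheses of Theorem 3.1, there is an instance with $P_A=1$, $G=0$, budget $c$ and $(r,\eta)$-dispersed traffic for which*
$$\mathrm{OPT}\le A\qquad\text{and}\qquad\mathrm{DET}\ge\max\{\Phi(A),\ Ae^{\kappa/30}/4\}.$$

The choice $G=0$ means that false positives are limited by the budget alone. A sufficiently small positive $G$ changes both optima by an arbitrarily small amount.

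The exponent $3/2$ has a short explanation. Attackers are placed about $\ell/\delta$ steps from benign traffic, of which a fraction of about $e^{-\ell/2}$ must pass. Each step enlarges a set of that measure by a factor $\exp(\Omega(\sqrt{\ell/r}))$. Attackers pay for these steps under the randomized policy too, so the enlargement costs them nothing extra.

## 4 Conclusions

In the model of [1], randomization without a budget reduces the loss by a factor less than $e/(e-1)$, whatever basis or solver is used. With a budget the gain is unbounded, and Theorem 3.1 describes its worst-case growth for dispersed traffic.

Two questions remain. The constants $1/30$ and $15$ do not match. Also, our lower bound uses a very large number of features, and we have not determined the worst case when $n$ is polynomial in $r$, $\ell$ and $1/\delta$.

## References

[1] B. Li and Y. Vorobeychik. Scalable optimization of randomized operational decisions in adversarial classification settings. *AISTATS*, 2015.

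[2] N. Dalvi, P. Domingos, Mausam, S. Sanghai, and D. Verma. Adversarial classification. *KDD*, 2004.

[3] L. Gnecco Heredia, M. S. Pydi, L. Meunier, B. Negrevergne, and Y. Chevaleyre. On the role of randomization in adversarially robust classification. *NeurIPS*, 2023.

[4] Y. Zhang, Y. Zhu, Y. Yang, and P. He. Countable conflict hypergraphs characterize hidden-seed randomized multiclass robustness. arXiv:2612.11274, 2026.

[5] R. Pinot, R. Ettedgui, G. Rizk, Y. Chevaleyre, and J. Atif. Randomization matters: How to defend against strong adversarial attacks. *ICML*, 2020.

[6] M. Braverman and S. Garg. The role of randomness and noise in strategic classification. *FORC*, 2020.

[7] J. Geary and H. Gouk. Strategic classification with randomised classifiers. arXiv:2502.01313, 2025.

[8] A. Cotter, M. Gupta, and H. Narasimhan. On making stochastic classifiers deterministic. *NeurIPS*, 2019.

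[9] J. Wu, Y. Chen, and Y. Liu. Metric-fair classifier derandomization. *ICML*, 2022.

[10] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 2000.

[11] L. de Haan. A spectral representation for max-stable processes. *Ann. Probab.*, 1984.

[12] S. Mahloujifar, D. Diochnos, and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.

[13] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, 1993.

[14] S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 1997.

[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

# Appendices

## A Model Analysis

We repeatedly use two consequences of the definition of $f^*$. For every policy $f$,
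$$f(y)\le\theta^{-j}f^*(x)\quad\text{whenever }\|x-y\|\le j.\tag{2}$$
For every deterministic $g$,
$$g^*(x)=\sum_{j\ge0}(1-\theta)\theta^j\,\mathbf 1\big[g(y)=1\text{ for some }y\text{ with }\|x-y\|\le j\big].\tag{3}$$

**Properties of $\Phi$.** Direct summation gives $\Phi(\theta^J)=\theta^J(1+J(1-\theta))$ for integers $J\ge0$. Since $\Phi(0)=0$ and $\Phi(1)=1$, concavity gives $\Phi(v)\ge v$ on $[0,1]$.

The $j$th term of $\Phi(v)$ is at most $\int_{\theta^{j+1}}^{\theta^j}\min\{1,v/u\}\,du$. Summing over $j$ gives the upper bound in (1). For $\delta\le1$ and $v\in(0,1)$ not a power of $\theta$,
$$\Phi'(v)=(1-\theta)\,\#\{j\ge0:\theta^j>v\}\ge\frac{1-\theta}\delta\ln\frac1v\ge\frac12\ln\frac1v.\tag{4}$$
Integrating gives the lower bound in (1).

**Lemma A.1.** *For $0\le j\le N$, let $x_j$ have ones in exactly its first $j$ coordinates. Put $w_j=(1-\theta)\theta^j$ for $j<N$, and $w_N=\theta^N$.*

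*(a) Every deterministic $g$ has $g^*(x_0)\ge\sum_jw_jg(x_j)$.*

*(b) For $\theta^N\le v\le1$, let $f_v(x_j)=\min\{1,v\theta^{-j}\}$, with $f_v=0$ elsewhere. Then $f_v^*(x_0)=v$ and $\sum_jw_jf_v(x_j)=\Phi(v)$.*

*Proof.* Part (a) is trivial if $g$ passes no $x_j$. Otherwise let $x_i$ be the first one it passes. Then $g^*(x_0)\ge\theta^i=\sum_{j\ge i}w_j$. Part (b) follows by substitution. ∎

**Proof of Theorem 2.1.** We have $\gamma<1/e$ because $j(1-\theta)\theta^j<j\delta e^{-j\delta}\le1/e$.

(a) Draw $u$ uniformly from $[\gamma,1]$, and let $g=\mathbf 1[f\ge u]$. Then
$$\mathbb E[1-g(x)]\le\frac{1-f(x)}{1-\gamma},\qquad\mathbb E\,g(x)\le\frac{f(x)}{1-\gamma}.$$
By (2) and (3), $(1-\gamma)\,\mathbb E\,g^*(x)\le H(f^*(x))$, where
$$H(v)=\sum_{j\ge0}(1-\theta)\theta^j\big(\min\{1,v\theta^{-j}\}-\gamma\big)_+.$$
It remains to show that $H(v)\le v$ on $[0,1]$. We have $H(0)=0$, and $H$ is convex on each interval $[\theta^{J+1},\theta^J]$. So it suffices to check $v=\theta^J$. Let $s$ be the largest integer in $[0,J]$ with $\theta^s\ge\gamma$. Then
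$$\frac{H(\theta^J)}{\theta^J}=1-\gamma+(1-\theta)\sum_{i=1}^s(1-\gamma\theta^{-i})=1+s(1-\theta)-\gamma\theta^{-s}\le1,$$
by the definition of $\gamma$. Hence $\mathbb E\,L(g)\le L(f)/(1-\gamma)$.

(b) Let $N$ attain the maximum defining $\gamma$. Take $P_A=1$, $a(x_0)=1$ and $b(x_j)=w_j$. These weights arise from $\mu=w$, with $p(x_0)=1/2$, $p=0$ elsewhere, and suitable $G$ and $V$.

By Lemma A.1(a), every deterministic policy has loss at least $1$, and inspecting nothing attains this value. For $v=\theta^N$, we have $L(f_v)=1-\Phi(v)+v=1-\gamma$. By (a), this is optimal.

(c) Draw $u$ uniformly from $[1/e,1]$. As before, $\mathbb E\,B(g)\le\frac e{e-1}B(f)$. Since $g\le f/u$ pointwise, $D(g)\le D(f)/u$. Finally, $\mathbb E[1/u]=e/(e-1)$. ∎

## B Removing the Randomness

We use the bounded-differences inequality [15] in the following form. Suppose $W$ is a function of $r$ independent variables, and changing one of them changes $W$ by at most $2$. Then $\mathbb E\,e^{-hW}\le\exp(-h\,\mathbb EW+h^2r/2)$ for all $h\ge0$.

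**Proof of Lemma 3.2.** Assign each feature independently and uniformly to one of $r$ groups $S_1,\dots,S_r$. Draw independent uniform signs $\xi_1,\dots,\xi_r$, and set
$$\lambda(x)=\prod_{i=1}^r\big(1+\beta\xi_i\chi_{S_i}(x)\big),\qquad\chi_S(x)=(-1)^{\sum_{j\in S}x_j}.$$
Then $\mathbb E\lambda(x)=1$. Flipping one feature changes one factor, by a ratio of at most $\frac{1+\beta}{1-\beta}\le e^{2.2\beta}$.

*Distant inputs.* Suppose $\|x-y\|\ge r$, and let $W$ count the groups with $\chi_{S_i}(x)\ne\chi_{S_i}(y)$. Averaging over the signs gives
$$\mathbb E\sqrt{\lambda(x)\lambda(y)}=\mathbb E(1-\beta^2)^{W/2}\le\mathbb E\,e^{-hW},\qquad h=\beta^2/2\le1/8.$$
Choose $r$ features on which $x$ and $y$ differ, and condition on the groups of all other features. Each group then contributes to $W$ with probability
$$\frac{1\pm(1-2/r)^r}2\ge\frac{1-e^{-2}}2>0.43.$$
Reassigning one feature changes $W$ by at most $2$. Therefore
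$$\mathbb E\sqrt{\lambda(x)\lambda(y)}\le e^{-hr(0.43-1/16)}\le e^{-\beta^2r/6}=:\omega.\tag{5}$$

*The hash.* Let $u_1<u_2<\cdots$ be a rate-one Poisson process on $(0,\infty)$. Mark its points with independent copies $\lambda_1,\lambda_2,\dots$ of $\lambda$, and define
$$Z(x)=\min_i\frac{u_i}{\lambda_i(x)},\qquad\tau(x)=1-e^{-Z(x)}.$$
The minimum exists because $\lambda$ is positive and bounded. For $s,t\ge0$, the event $\{Z(x)>s,\ Z(y)>t\}$ says that no marked point has $u_i\le\max\{s\lambda_i(x),t\lambda_i(y)\}$. Thus, for all $x,y$,
$$\Pr[Z(x)>s,\ Z(y)>t]=\exp\big(-\mathbb E\max\{s\lambda(x),t\lambda(y)\}\big).\tag{6}$$

Taking $t=0$ shows that $Z(x)$ is exponential with mean one, which proves (a).

We have $Z(x)\le e^{2.2\beta\|x-y\|}Z(y)$. Also, $1-e^{-Rz}\le R(1-e^{-z})$ for $R\ge1$ and $z\ge0$. Together these prove (b).

For (c), let $z=\mathbb E\min\{s\lambda(x),t\lambda(y)\}$. Then $z\le\min\{s,t\}$, and $z\le\omega\sqrt{st}$ by (5). By (6), the covariance of $\mathbf 1[Z(x)>s]$ and $\mathbf 1[Z(y)>t]$ is
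$$e^{-s-t}(e^z-1)\le ze^{z-s-t}\le\omega\sqrt{st}\,e^{-\max\{s,t\}}\le\omega.$$
Every threshold event for $\tau$ is either a threshold event for $Z$ or is trivial. ∎

**Proof of Theorem 3.3.** Put $\beta=\sqrt{6\ln(1/\eta_0)/r}$, so that $\rho\delta=\sqrt6\,\beta\ge2.2\beta$. If $\beta>1/2$, then $\rho>1$ and $v^{-\rho}\Phi(v)\ge1$. In that case, inspecting nothing suffices.

Otherwise $r\ge2$. Take $\tau$ from Lemma 3.2, and define
$$\tilde f=f+\varepsilon(1-f),\qquad g(x)=\mathbf 1[\tau(x)\le\tilde f(x)].$$

*Budget.* We have $\mathbb E\,C(g)\le(1-\varepsilon)c$. Expand $\operatorname{Var}C(g)$ over pairs of inputs. Pairs at distance less than $r$ contribute at most $\eta_0$, by dispersion. The others contribute at most $e^{-\beta^2r/6}=\eta_0$, by Lemma 3.2(c). Chebyshev's inequality gives
$$\Pr[C(g)>c]\le\frac{2\eta_0}{\varepsilon^2c^2}=\frac\varepsilon2.$$

*Loss.* Clearly $\mathbb E\,B(g)\le B(f)$. If $g(y)=1$ and $\|x-y\|\le j$, then Lemma 3.2(b) and (2) give
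$$\tau(x)\le\theta^{-\rho j}\tilde f(y)\le\theta^{-(1+\rho)j}\tilde f^*(x).$$
Since $\tau(x)$ is uniform, (3) yields $\mathbb E\,g^*(x)\le\Psi(\tilde f^*(x))$, where
$$\Psi(z)=(1-\theta)\sum_{j\ge0}\min\{\theta^j,z\theta^{-\rho j}\}.$$
Also $\mathbb E\,g(x)=\tilde f(x)\le\Psi(\tilde f(x))$, because $\Psi\ge\Phi$. The function $\Psi$ is concave and nondecreasing, and $D(\tilde f)\le v$. Jensen's inequality therefore gives $\mathbb E\,D(g)\le\Psi(v)$.

If $\theta^j\le v$, the $j$th terms of $\Psi(v)$ and $\Phi(v)$ agree. If $\theta^j>v$, then $\theta^{-\rho j}\le v^{-\rho}$. Hence $\Psi(v)\le v^{-\rho}\Phi(v)$.

Finally, $L(g)\ge0$. Conditioning on feasibility therefore multiplies its expectation by at most $1/(1-\varepsilon/2)\le1+\varepsilon$. ∎

**Proof of Theorem 3.1.** Theorem 3.6, proved in Appendix C, and (1) give the lower bound. They also give $\Pi\ge\Phi(A)/A$.

For the upper bound, let $f$ be feasible with $L(f)\le A$, and apply Theorem 3.3 with $\varepsilon=A$. Then $\eta_0\ge A^5/4\ge A^6\ge\eta$. It follows that $\rho\le15\sqrt\ell/(\delta\sqrt r)$. Since $A\le v\le2A$, (1) gives
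$$\mathrm{DET}\le(1+A)\big[A+2A(1+\ell)e^{\rho\ell}\big]\le4A(1+\ell)\exp\Big(\frac{15\ell^{3/2}}{\delta\sqrt r}\Big).$$
Together with $\mathrm{DET}\le1=Ae^\ell$, this proves the upper bound.

For the limit, fix $\varepsilon>0$ with $A+\varepsilon\le e^{-2}$. By (4), $\Phi$ has slope at least $1$ on $(0,e^{-2})$. Hence $B(f)+\Phi(D(f)+\varepsilon)\le\Phi(A+\varepsilon)$. Once $\eta\le\varepsilon^3c^2/4$, Theorem 3.3 gives
$$\mathrm{DET}\le(1+\varepsilon)\,\varepsilon^{-\rho}\,\Phi(A+\varepsilon).$$
As $r\to\infty$, we have $\rho\to0$. Letting $\varepsilon\to0$ afterwards completes the proof. ∎

## C Instances That Require Randomness

**Proof of Lemma 3.4.** Fix $k$, $d$ and $\zeta$, and let $m\to\infty$. Draw two independent samples, each consisting of $M=\lceil m^{k-d+1/2}\rceil$ independent uniform words of $[m]^k$.

Choose a set $P_J\subseteq[m]^J$ for every $J\subseteq[k]$ of size $k-d$. Each such choice defines two *test sets*:
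$$\{z:z_J\in P_J\text{ for all }J\},\qquad\{z:z_J\in P_J\text{ for some }J\}.\tag{7}$$
There are at most $2\cdot2^{2^km^{k-d}}=e^{o(M)}$ test sets. With probability $1-o(1)$, the following three statements hold.

- Both empirical distributions are within $\zeta/2$ of $\operatorname{vol}$ on every test set. This follows from Hoeffding's inequality and a union bound.
- Only an $o(1)$ fraction of the first sample lies within distance $d-1$ of the second. The expected fraction is at most $M2^km^{d-1-k}=O(m^{-1/2})$, so Markov's inequality applies.
- Only an $o(1)$ fraction of ordered pairs from the combined sample agree in some position. The expected fraction is at most $k/m+1/(2M)$, and Markov's inequality applies again.

Fix such samples. Delete from the first sample every word within distance $d-1$ of the second, and let $\nu_X,\nu_Y$ be the resulting empirical distributions. The deletion changes the first distribution by $o(1)$ in total variation. For large $m$, therefore, (a) and (b) hold, and both distributions are within $\zeta$ of $\operatorname{vol}$ on every test set.

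For (c), let $P_J$ be the projection of $S$ onto $J$, and let $T$ be the first set in (7). Since $T\supseteq S$, we have $\operatorname{vol}(T)\ge\nu_Y(S)-\zeta$.

The second set in (7) is exactly $S^{+d}$. A word in $T^{+d}$ agrees with a word of $T$ on some $J$, and hence with a word of $S$ on that same $J$. Thus $T^{+d}\subseteq S^{+d}$, and
$$\nu_X(S^{+d})\ge\operatorname{vol}(S^{+d})-\zeta\ge\operatorname{vol}(T^{+d})-\zeta.\qquad∎$$

**Proof of Lemma 3.5.** Let $\Lambda(s)=1+\ln(1/s)$ and $I(s)=s(\sqrt{\Lambda(s)}-1)$, with $I(0)=0$. On $(0,1]$, the function $s\sqrt{\Lambda(s)}$ is increasing, and
$$0<-I''(s)=\frac1{2s\Lambda(s)^{1/2}}+\frac1{4s\Lambda(s)^{3/2}}\le\frac3{4s\sqrt{\Lambda(s)}}.$$
For $0\le u\le w\le1$ with $w>0$, put
$$\Delta=I(w)+I'(w)(u-w)-I(u)=\int_u^w(s-u)(-I''(s))\,ds.$$
Then $0\le\Delta\le\frac34(w-u)$. Since $I(u)\le s\sqrt{\Lambda(s)}$ for $s\ge u$, we also have $I(u)\Delta\le\frac38(w-u)^2$. Expanding $(I(u)+\Delta)^2$ gives
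$$I(w)+I'(w)(u-w)\le\sqrt{I(u)^2+2(w-u)^2}.\tag{8}$$

For $F:[m]^k\to[0,1]$, let $\nabla_iF(z)$ be the maximum of $F(z')-F(z)$ over all $z'$ that agree with $z$ outside position $i$. We claim that
$$I(\mathbb EF)\le\mathbb E\sqrt{I(F)^2+2\sum_{i=1}^k(\nabla_iF)^2}.\tag{9}$$

For $k=1$, the case $F\equiv0$ is trivial. Otherwise, average (8) with $u=F(z)$ and $w=\max F$. By concavity of $I$, the averaged left side is at least $I(\mathbb EF)$.

For $k>1$, let $\mathbb E'$ average over the first $k-1$ positions, and put $\bar F=\mathbb E'F$. The case $k=1$ gives
$$I(\mathbb EF)\le\mathbb E\sqrt{I(\bar F)^2+2(\nabla_k\bar F)^2}.$$
By induction, $I(\bar F)\le\mathbb E'\sqrt{I(F)^2+2\sum_{i<k}(\nabla_iF)^2}$. The maximum of averages is at most the average of maxima, so $0\le\nabla_k\bar F\le\mathbb E'\nabla_kF$. Convexity of the Euclidean norm now proves (9).

Take $F=\mathbf 1_T$. Then $I(F)=0$, and each $\nabla_iF$ is at most $1$ and vanishes outside $T^{+1}\setminus T$. Hence $I(t)\le\sqrt{2k}\,\operatorname{vol}(T^{+1}\setminus T)$. ∎

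**Proof of Theorem 3.6.** We build one instance for each term of the maximum. In both, $P_A=1$, $G=0$ and $V$ is constant. Each has a budget $c_0\ge1/2$ and a feasible policy $f$ with $f^*\le A$ at every attacker. A final step lowers the budget to $c$. Fix an integer $R\ge\max\{r,\ell/\delta\}$.

*First instance.* Take $\lceil1/\eta\rceil$ copies of the path in Lemma A.1, with $\theta^N\le A$. Give each copy a private block of $R$ new features, set to one on that copy only. Traffic picks a uniform copy and then picks $x_j$ with probability $w_j$. It is $(r,\eta)$-dispersed. The copies of $x_0$ are malicious, and all other points are benign.

Use $f_A$ on every copy, and zero elsewhere. Since $\theta^R\le A$, every attacker has $f^*\le A$. Set the budget to this policy's inspection rate, $c_0=1-\Phi(A)$, which exceeds $1/2$ by (1).

A feasible deterministic $g$ passes traffic of mass at least $\Phi(A)$. Averaging Lemma A.1(a) over the copies gives $D(g)\ge\Phi(A)$.

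*Second instance.* For $3\le\ell\le100$, we have $e^{\kappa/30}/4\le e^{\ell/30}/4\le\ell/2$, so the first instance suffices. Assume $\ell>100$, and set
$$k=\max\{r,\lceil\ell/\delta^2\rceil\},\qquad d=\Big\lceil\frac\ell{4\delta}\Big\rceil,\qquad t=A\theta^{-2d},\qquad\zeta=\min\Big\{\eta,\frac t{12}\Big\}.$$
Then $d\le k$ and $e^{-\ell/2}\le t\le e^{2-\ell/2}$.

Apply Lemma 3.4, and encode each symbol of $[m]$ as a unit vector in $\{0,1\}^m$. This doubles all distances. Let $\mu=(\nu_X+\nu_Y)/2$, with $X$ malicious and $Y$ benign. By Lemma 3.4(b), $\mu$ is $(r,\eta)$-dispersed.

The policy $f=t\,\mathbf 1_Y$ has $f^*\le t\theta^{2d}=A$ on $X$. Set the budget to its inspection rate, $c_0=1-t/2$.

Let $g$ be feasible and deterministic. It passes mass at least $t/2$ under $\nu_X$ or under $\nu_Y$. In the first case, $D(g)\ge t/2\ge Ae^{\ell/2}/2$, which is enough.

In the second case, apply Lemma 3.4(c) to $S=\{y\in Y:g(y)=1\}$. The resulting set $T$ has $\operatorname{vol}(T)\ge t/3$. As long as $\operatorname{vol}(T^{+j})\le e^{-\ell/4}$, Lemma 3.5 shows that one more step multiplies the volume by at least
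$$1+\frac{\sqrt\ell/2-1}{\sqrt{2k}}\ge1+0.28\sqrt{\ell/k}\ge\exp\Big(\tfrac15\sqrt{\ell/k}\Big).$$
Here we used $100<\ell\le k$. Since $k\le\max\{r,2\ell/\delta^2\}$,
$$\frac d5\sqrt{\frac\ell k}\ge\frac{\ell^{3/2}}{20\delta\sqrt k}\ge\frac\kappa{20\sqrt2}\ge\frac\kappa{30}.$$
Consequently,
$$\operatorname{vol}(T^{+d})\ge\min\Big\{e^{-\ell/4},\ \frac t3e^{\kappa/30}\Big\}=\frac t3e^{\kappa/30},$$
where the equality uses $t\le e^{2-\ell/2}$ and $\kappa\le\ell$.

Lemma 3.4(c) now gives $\nu_X(S^{+d})\ge\frac t4e^{\kappa/30}$. Every attacker in $S^{+d}$ reaches a passed input with at most $2d$ flips. Therefore
$$D(g)\ge\theta^{2d}\cdot\frac t4e^{\kappa/30}=\frac A4e^{\kappa/30}.$$

*Lowering the budget.* In either instance, scale the existing traffic to total mass $c/c_0$. Spread the remaining mass uniformly over $\lceil1/\eta\rceil$ new benign points. Each new point is the indicator of its own block of $R$ new features, and these features are zero on the old points. The traffic remains $(r,\eta)$-dispersed. Rescale $V$ so that $a$ is unchanged.

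Extend $f$ by one on the new points, and by zero elsewhere outside the original cube. Its inspection rate is $c$. Since $\theta^R\le A$, every attacker still has $f^*\le A$, so $\mathrm{OPT}\le A$.

A deterministic policy that is feasible for the new instance restricts to one that is feasible for the original instance with budget $c_0$. Restriction cannot increase damage, so both lower bounds carry over. ∎
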